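# Sharp Limits on Resource-Bounded Hyper-Efficiency in Circular Location Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $p>1$ we construct a circular location family, with one fixed, continuous, positive and easily evaluated density, in which 1) the posterior is consistent at rate $n^{-p}$ uniformly in the parameter, but 2) no estimator asking only $n^{o(1)}$ yes/no questions about each observation has rate $n^{-1/2-\epsilon}$, or has rate $n^{-1-\epsilon}$ even along a subsequence. If learning parity with noise is hard for polynomial-size circuits, then 2) also holds for all polynomial-time estimators. Both exponents are best possible. Whenever the posterior in a circular location family has rate $n^{-p}$ with $p\ge1$, an estimator meeting both restrictions (given a polynomial-size table for the model) has error at most $n^{-1/2+o(1)}$ for all $n$ and at most $n^{-1+o(1)}$ for infinitely many $n$.

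## 1 Introduction

Two rates are landmarks in one-parameter inference: $n^{-1/2}$ for regular models and $n^{-1}$ for densities with jumps. Nordman, Vardeman, and Bingham (2009) used the term "hyper-efficient" for Bayes inference that beats both across the whole parameter space. Their examples are circular densities proportional to $|x-\mu|^{-\alpha}$, for which they give evidence of the rate $n^{-1/(1-\alpha)}$. (For Bayes estimators on the line, see Ibragimov and Has'minskii 1976.) They left open how far the phenomenon extends, and suggested that Bayes methods collect such gains without special effort.

Much is now known about estimating the shift of a known density. Gupta, Lee, Price, and Valiant (2022, 2023) give finite-sample bounds and minimax estimators for arbitrary densities. Compton and Valiant (2025) show that the two-point testing bound is nearly attainable for unimodal densities, but not in general. The lower bounds in these papers are statistical, and so constrain Bayes procedures too.

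Computational lower bounds are familiar in high dimensions; see Berthet and Rigollet (2013) and, for posterior sampling, Gupta, Jalal, Parulekar, Price, and Xun (2024). The closest univariate result we know is that of Regev (2004), where the unknown is a frequency, and hence the shape of the density. We know of no earlier computational separation for the shift of one fixed, known univariate density.

Here we determine how much hyper-efficiency is guaranteed to survive restrictions on data access or, under a standard hardness hypothesis, on computing time. However fast the posterior's polynomial rate, the best exponent guaranteed at all sample sizes is $1/2$, and the best guaranteed along a subsequence is $1$. The two landmarks thus return as exact limits.

## 2 A Class of Circular Densities With Scrambled Fine Structure and Two Restrictions on Estimators

We identify the circle with $[0,1)$, write $|t|$ for circular distance from $0$, and write $x[j]$ for the $j$th binary digit of $x$. Observations $X_1,\dots,X_n$ are iid with pdf $f(x-\mu)$, and $\Pi_n$ is the posterior under the uniform prior. By rotation symmetry, $E_\mu\Pi_n(|\theta-\mu|>r)$ does not depend on $\mu$. The posterior has *rate* $r_n$ if
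$$\lim_{R\to\infty}\limsup_{n\to\infty}E_\mu\Pi_n(|\theta-\mu|>Rr_n)=0 .$$

Fix $p>1$, and put $P=\lceil16p\rceil$ and $k_d=P\log_2d$. Let $D=\{d_0,d_0^2,d_0^4,\dots\}$, where $d_0\ge256$ is a power of two so large that $k_d\le\sqrt d$ on $D$. For $d\in D$, put
$$A_d=d^3,\qquad B_d=d^3+d^2+d .$$
We omit the subscripts on $k,A,B$ when $d$ is understood. Define two vectors of $d$ digits by
$$u_i(x)=x[A+id],\qquad z_i(x)=x[A+d^2+i],\qquad i=1,\dots,d,$$
and define a carrier and an envelope by
$$c_d(x)=(-1)^{\langle u(x),z(x)\rangle}\sin(2\pi2^Bx),\qquad 
\phi_d(x)=\frac12+\frac1{2k}\sum_{j=0}^{k-1}\cos(2\pi2^jx).$$
Call $g_d=\phi_dc_d$ *layer $d$*. With $v$ the von Mises pdf proportional to $\exp\{\frac14\cos2\pi x\}$, our density is
$$f=v+\sum_{d\in D}\frac{g_d}{d}. \tag{1}$$
Its partial sums, including $v$, are denoted by $f_{<d}$ and $f_{\le d}$.

We record some elementary facts. We have $|c_d|\le1$ and $0\le\phi_d\le1$. The carrier has period $2^{-A}$. On each dyadic cell of length $2^{-B}$ it integrates to zero and vanishes at the endpoints. Hence it is continuous, and for Lipschitz $\psi$ and any $t$,
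$$\Big|\int\psi(x)c_d(x-t)\,dx\Big|\le2^{-B}\operatorname{Lip}(\psi). \tag{2}$$
Also,
$$\operatorname{Lip}(c_d)\le2\pi2^B,\qquad \operatorname{Lip}(\phi_d)\le\pi2^k,\qquad \operatorname{Lip}(g_d)\le10\cdot2^B,\qquad \operatorname{Lip}(v)\le2 .$$
Since $B_e\le2d^{3/2}$ for $e<d$ in $D$, it follows that
$$\phi_d,\ f_{<d},\text{ and each }g_e\text{ with }e<d\text{ have Lipschitz constant at most }2^{d^2}. \tag{3}$$
Finally, orthogonality of Fourier modes gives
$$\int w\psi=\int w\int\psi \tag{4}$$
whenever $w$ is bounded with period $2^{-A}$ and $\psi$ is a trigonometric polynomial of degree less than $2^A$.

By (4), $\int g_d=0$. So $f$ and its partial sums are continuous pdfs with values in $[1/2,3/2]$, and $\|f-v\|_\infty\le2/d_0$. Evaluating $f(x)$ to within $1/m$ requires only the layers with $d\le4m$ and $O(m^3)$ digits of $x$. It therefore takes time polynomial in $m$, and the likelihood is easy to evaluate.

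We consider two classes of possibly randomized estimator sequences $\hat\mu_n$.

An estimator is **frugal** if, once its randomization is fixed, it is a decision tree in which each node asks whether one observation lies in a Borel set, and no path asks more than $b_n=n^{o(1)}$ questions about any one observation. The questions may be adaptive, and computation is unlimited. This class contains all algorithms making $n^{o(1)}$ passes through the data with $n^{o(1)}$ bits of memory between observations. It also contains all procedures based on $n^{o(1)}$ adaptively chosen values of the log-likelihood for (1), computed termwise to accuracy $n^{-O(1)}$.

An estimator is **polynomial** if it is computed by a randomized Boolean circuit of size $n^{O(1)}$ from the first $n^{O(1)}$ digits of the observations. This includes every polynomial-time algorithm, and also allows tables precomputed from $f$.

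Our results for polynomial estimators use the *learning parity with noise* (LPN) problem. One sees independent pairs $(z,\xi)$, with $z$ uniform on $\{0,1\}^d$ and $\xi=\pm1$. Under the null, $\xi$ is an independent fair sign. Under the alternative, a single $\sigma\in\{0,1\}^d$ is first drawn uniformly, and each $\xi$ is $(-1)^{\langle\sigma,z\rangle}$ with its sign independently reversed with probability $1/4$.

**LPN hypothesis.** *For every $C$ and all large $d$, no randomized circuit of size $d^C$ has acceptance probabilities under the null and the alternative that differ by more than $1/d$.*

This is a standard unproved hypothesis, going back to Blum, Furst, Kearns, and Lipton (1993). For comparison, the algorithm of Blum, Kalai, and Wasserman (2003) takes time $2^{O(d/\log d)}$.

## 3 Hyper-Efficiency of the Posterior and Lower Bounds for Restricted Estimators

The envelope $\phi_d$ locates $\mu$ to within $2^{-k}$, provided that one can undo the signs in the carrier. A tiny shift multiplies those signs by an unknown parity function. The posterior effectively considers all such shifts, while a restricted estimator faces a parity learning problem. Proposition 1 makes this precise. Let
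$$\mathcal N=\{n:\ d^4\le\log_2n\le d^6\text{ for some }d\in D\},$$
a set of upper density one.

**Proposition 1** *For the density (1), the following hold.*

*(i) $\sup_\mu E_\mu\Pi_n(|\theta-\mu|>n^{-p})\to0$.*

*(ii) For every frugal estimator and every $\epsilon>0$,*
$$\int_0^1P_\mu\big(|\hat\mu_n-\mu|\le n^{-1-\epsilon}\big)\,d\mu\to0\quad\text{as }n\to\infty, \tag{5}$$
$$\int_0^1P_\mu\big(|\hat\mu_n-\mu|\le n^{-1/2-\epsilon}\big)\,d\mu\to0\quad\text{as }n\to\infty\text{ in }\mathcal N. \tag{6}$$

*(iii) Under the LPN hypothesis, (5) and (6) hold for every polynomial estimator.*

*If the LPN hypothesis holds for circuits of size $2^{d^\beta}$ for some $\beta>0$, then another choice of $k_d$ gives a density satisfying (iii), and satisfying (i) with $\exp(-n^c)$ in place of $n^{-p}$ for some $c>0$.*

**Proof.** *Step 1: the posterior rate.* For large $n$, choose $d\in D$ with $d^8\le n<d^{16}$. Let $R(t)=\int g_d(x)g_d(x-t)\,dx$. By (4),
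$$R(t)=\Big\{\frac14+\frac1{8k^2}\sum_{j=0}^{k-1}\cos(2\pi2^jt)\Big\}\int c_d(x)c_d(x-t)\,dx .$$
The first factor is nonnegative, and the second is at most its value $1/2$ at $t=0$. If $|t|\ge2^{-k-1}$, then $2^j|t|\in[1/4,1/2]$ for some $0\le j<k$. Therefore
$$R(0)-R(t)\ge\frac1{16k^2}\ge\frac1{16d}\qquad\text{for }|t|\ge2^{-k-1}. \tag{7}$$

By (2) and (3), the integral of $g_d(\cdot-t)$ against $f_{<d}$ is at most $2^{-d^3}$ in absolute value. Its integral against $g_e$, for $e>d$, is at most $2^{-e^3}$ in absolute value. Hence
$$\big|E_\mu g_d(X_1-\theta)-R(\theta-\mu)/d\big|\le2^{-d}. \tag{8}$$

Let $\hat\theta$ maximize $\sum_ig_d(X_i-\theta)$ over the multiples of $2^{-2B}$, and let $\theta_0$ be the multiple nearest $\mu$. Then $R(\theta_0-\mu)\ge R(0)-10\cdot2^{-B}$. If $|\theta-\mu|\ge2^{-k-1}$, then by (7) and (8) the variables
$$g_d(X_i-\theta_0)-g_d(X_i-\theta)\in[-2,2]$$
have mean at least $1/(20d^2)$. Hoeffding's inequality and a union bound give
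$$\sup_\mu P_\mu\big(|\hat\theta-\mu|\ge2^{-k-1}\big)\le2^{4d^3}\exp\Big(-\frac n{3200d^4}\Big)\to0 .$$

Now draw $\mu$ from the prior and $\tilde\mu$ from the posterior. The pairs $(\mu,\hat\theta)$ and $(\tilde\mu,\hat\theta)$ have the same law, so $P(|\tilde\mu-\mu|>2^{-k})\to0$. Since $2^{-k}=d^{-P}\le n^{-p}$, rotation symmetry gives (i).

*Step 2: shifts act as parities.* Fix an estimator. For a pdf $q$, let $s_n(q,r)$ be the probability that $|\hat\mu_n-\mu|\le r$ when $\mu$ is uniform and the data are iid with pdf $q(\cdot-\mu)$.

For $d\in D$ and $\sigma\in\{0,1\}^d$, put
$$t_\sigma=\sum_{i=1}^d\sigma_i2^{-A-id}<2^{-A},\qquad \chi_\sigma(y)=(-1)^{\langle\sigma,z(y)\rangle},\qquad q_\sigma=f_{<d}+\frac{g_d\chi_\sigma}d .$$
The function $q_\sigma$ is positive and, by (4), is a pdf.

Adding $t_\sigma$ to $y$ changes no digit after position $A+d^2$, so it changes neither $z(y)$ nor $\sin(2\pi2^By)$. Suppose that each block of $d-1$ digits between consecutive positions $A+id$ contains a zero. Then no carry enters any of these positions, and $u(y+t_\sigma)=u(y)+\sigma$ modulo $2$. Thus $c_d(y+t_\sigma)=c_d(y)\chi_\sigma(y)$ outside a set of measure at most $d2^{1-d}$. With (3), this gives
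$$\|f_{\le d}(\cdot+t_\sigma)-q_\sigma\|_1\le2\cdot2^{d^2-d^3}+4\cdot2^{-d}\le5\cdot2^{-d}. \tag{9}$$

For a point $\theta$, apply the estimator to $X_i=\theta+Y_i$ and consider the event
$$W=\{|\hat\mu_n-\theta|\le r+2^{-A}\}.$$
Compare two laws for the $Y_i$. Under the first, they are iid with pdf $f_{<d}$. Under the second, $\sigma$ is uniform and they are then iid with pdf $q_\sigma$. Let $a_{n,d}$ be the supremum, over $\theta$ and $r$, of the absolute difference between the two probabilities of $W$.

Take $\theta$ uniform. Under the first law, $W$ has probability $s_n(f_{<d},r+2^{-A})$. If the $Y_i$ instead have pdf $f_{\le d}(\cdot+t_\sigma)$, the data follow the $f_{\le d}$ model with uniform parameter $\theta-t_\sigma$, so $W$ has probability at least $s_n(f_{\le d},r)$. By (9),
$$s_n(f_{\le d},r)\le s_n(f_{<d},r+2^{-A})+3n2^{-d}+a_{n,d}. \tag{10}$$

*Step 3: large layers are invisible.* Fix $0<\epsilon<1/10$, and call layer $d$ *hidden* if $2^{k_d}>n^\epsilon$. The smallest hidden $d$ tends to infinity with $n$. We claim that, in the settings of both (ii) and (iii), for all large $n$,
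$$a_{n,d}\le2/d\qquad\text{for every hidden }d\le n^2. \tag{11}$$

First let the estimator be frugal, and fix $\theta$ and its randomization. Write $Q$ and $Q_\sigma$ for the distributions with pdfs $f_{<d}$ and $q_\sigma$. The leaf reached corresponds to a product set $E_1\times\dots\times E_n$ of values of $(Y_1,\dots,Y_n)$. Its likelihood ratio is $\prod_i(1+Z_i)$, where
$$Z_i=\frac{Q_\sigma(E_i)}{Q(E_i)}-1=\frac1{d\,Q(E_i)}\int_{E_i}g_d\chi_\sigma .$$
The $\chi_\sigma$ are orthonormal, and $E_i$ has Lebesgue measure at most $2Q(E_i)$. By Bessel's inequality, the average of $Z_i^2$ over $\sigma$ is at most $2^{-d}/Q(E_i)$.

Under $Q^n$,
$$E\frac1{Q(E_i)}\le\sum_{\text{leaves}}\ \prod_{j\ne i}Q(E_j)\le2^{b_n},$$
because at most $2^{b_n}$ leaves are compatible with any given values of the other observations. Since $1+Z_i\ge0$, the total variation distance between the two laws of the leaf, averaged over $\sigma$, is
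$$E\Big(1-\prod_i(1+Z_i)\Big)_+\le\sum_iE|Z_i|\le n2^{(b_n-d)/2}.$$
A hidden layer has $n<d^{P/\epsilon}$. So for large $n$ we have $b_n\le d/2$ and $n2^{-d/4}\le1/d$, which proves (11) in this case.

Next let the estimator be polynomial, and fix $\theta$ and $r$. Given an LPN pair $(z,\xi)$, draw $Y$ uniformly subject to $z(Y)=z$, and retain it with probability
$$\tfrac12f_{<d}(Y)+\xi g_d(Y)/d\in[0,1].$$
Under the null, the subdensity of a retained $Y$ is $f_{<d}/2$. Under the alternative, $E(\xi\mid z,\sigma)=\frac12(-1)^{\langle\sigma,z\rangle}$, so it is $q_\sigma/2$. From $4n$ pairs we obtain at least $n$ retained values, except with probability at most $e^{-n/2}$. Apply the estimator to the first $n$ of the values $\theta+Y_i$, and accept if $W$ occurs.

For $d\le n^2$, this test can be implemented with error probability $O(n^{-3})$ by a circuit of size $n^{O(1)}$, uniformly in $d,\theta,r$. Indeed, compute the retention probabilities to within $n^{-4}$. In adding $\theta$, keep $n$ more digits than the estimator reads, so that a carry is missed with probability $O(n2^{-n})$. The required digits of $\theta$ and of the endpoints of the arc defining $W$ are built into the circuit.

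For a hidden layer, $n<2^{k_d/\epsilon}$. The circuit therefore has size at most $2^{Ck_d}=d^{CP}$, with $C$ independent of $n$ and $d$. The LPN hypothesis gives $a_{n,d}\le1/d+O(n^{-3})$, proving (11).

Now let $h_n$ be (1) with all hidden layers removed. Deleting the layers with $d>n^2$ changes the law of the sample by at most $1/n$ in total variation. Delete the other hidden layers one at a time, largest first, using (10) and (11).

Each of these layers has $n<2^{\sqrt d/\epsilon}$. For large $n$, its deletion therefore costs at most $3/d$ in probability and $n^{-3}/d$ in radius. The sum of $1/d$ over hidden layers tends to zero, so
$$s_n(f,r)\le s_n(h_n,2r)+o(1)\qquad\text{uniformly in }r\ge n^{-3}. \tag{12}$$

*Step 4: the remaining layers give little help.* For a positive integer $m$, let $\delta=2^{-m}$ and
$$\Lambda(m)=\max\big(\{1\}\cup\{2^{B_d}:d\in D,\ A_d<m\}\big).$$
A shift by $\delta$ leaves every carrier with $A_d\ge m$ unchanged. The other carriers have Lipschitz constant at most $2\pi\Lambda(m)$, and the envelopes in $h_n$ have Lipschitz constant at most $\pi n^\epsilon$. Thus
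$$\|h_n(\cdot-\delta)-h_n\|_\infty\le3\delta\{n^\epsilon+\Lambda(m)\}.$$
Since $h_n\ge1/2$, the same bound holds for the Hellinger distance $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ between these pdfs. In the $h_n$ model, the sample laws at $\mu$ and $\mu+\delta$ are therefore within total variation distance
$$\tau=3\sqrt n\,\delta\{n^\epsilon+\Lambda(m)\}.$$

Suppose that $4r<\delta$ and that $J\le1/\delta$ is a positive integer. The arcs of radius $2r$ about $\mu+j\delta$, $0\le j<J$, are disjoint. Compare the probability of the $j$th arc under $\mu+j\delta$ with its probability under $\mu$, sum over $j$, and integrate over $\mu$. This gives
$$s_n(h_n,2r)\le1/J+J\tau. \tag{13}$$

Put $\ell=\log_2n$ and $m_1=\lceil(1/2+2\epsilon)\ell\rceil$. There are two cases.

If $\Lambda(m_1)\le n^\epsilon$, take $m=m_1$ and $r=n^{-1/2-3\epsilon}$. Then $\tau\le6n^{-\epsilon}$.

Otherwise, the largest $d$ with $A_d<m_1$ has $B_d>\epsilon\ell$. This $d$ tends to infinity with $n$, so $B_d=(1+o(1))A_d\le(1/2+3\epsilon)\ell$. The next layer has $A_{d^2}=A_d^2\ge\epsilon^2\ell^2/4$, which eventually exceeds $m_2=\lceil(1+4\epsilon)\ell\rceil$. Hence $\Lambda(m_2)\le n^{1/2+3\epsilon}$. Take $m=m_2$ and $r=n^{-1-5\epsilon}$. Again $\tau\le6n^{-\epsilon}$.

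In both cases, (12) and (13) with $J=\lceil n^{\epsilon/2}\rceil$ show that $s_n(f,r)=o(1)$. As $\epsilon$ is arbitrary, (5) follows.

If $d^4\le\ell\le d^6$ for a large $d\in D$, then $m_1\le A_{d^2}$, and so
$$\Lambda(m_1)\le2^{2d^3}\le n^{2/d}\le n^\epsilon .$$
The first case thus applies to all large $n\in\mathcal N$. This proves (6) and completes (ii) and (iii).

For the last assertion, take $k_d=\lceil d^\gamma\rceil$ with rational $0<\gamma<\min(\beta,1/2)$, and take $d_0$ so large that $k_d\le\sqrt d$ on $D$. Step 1 gives the radius $2^{-k}\le2^{-n^{\gamma/16}}$. The circuits in Step 3 have size $2^{Ck_d}\le2^{d^\beta}$ for large $d$, and the rest of the proof of (iii) is unchanged. ■

## 4 Attainability of the Two Bounds

One might hope for a worse example, in which (6) holds at every sample size or the exponent in (5) is smaller. Proposition 2 shows that there is none. A hyper-efficient density either has enough continuity for a polynomial grid to recover nearly the Bayes rate, or is so rough that nearly the rate $n^{-1}$ is available infinitely often.

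**Proposition 2** *Let $f$ be any circular pdf, bounded or not, whose posterior has rate $n^{-p}$ for some $p\ge1$. There is a polynomial estimator that reads only the first $O(\log n)$ digits of each observation, and so is also frugal, for which the following bounds hold with probability $1-O(1/n)$, uniformly in $\mu$.*

*(a) $|\hat\mu_n-\mu|\le C(\log n/n)^{1/2}$ for all large $n$.*

*(b) $|\hat\mu_n-\mu|\le n^{-1+o(1)}$ along an infinite sequence of sample sizes depending only on $f$.*

*(c) If $\|f-f(\cdot-t)\|_1=O(|t|^\gamma)$ for some $\gamma>0$, then $|\hat\mu_n-\mu|\le C(\log n/n)^p$ for all large $n$.*

**Proof.** Write $T_tq=q(\cdot-t)$, and recall that $H^2(q,q')\le\|q-q'\|_1\le2H(q,q')$. Constants may depend on $f$ and $p$.

By assumption, there is an $R\ge1$ with $E_0\Pi_m(|\theta|\le Rm^{-p})\ge3/4$ for every $m$. If $|t|>2Rm^{-p}$, the same statistic has mean at most $1/4$ under parameter $t$. Hence $\sqrt m\,H(f,T_tf)\ge1/2$. Taking the smallest such $m$ gives
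$$H^2(f,T_tf)\ge c|t|^{1/p}. \tag{14}$$

For $K$ a power of two, define
$$f_K(x)=K\int_{x-1/K}^xf(y)\,dy,\qquad \Delta_K(t)=\|f_K-T_tf_K\|_1 .$$
Then $f_K\to f$ in $L^1$, and $f_K$ has total variation at most $2K$. The function $\Delta_K$ is even, subadditive, and at most $2K|t|$. Since $f_{K/2}=(f_K+T_{1/K}f_K)/2$, it is nondecreasing in $K$, and
$$\|f_K-f_{K/2}\|_1=\tfrac12\Delta_K(1/K). \tag{15}$$

Take $a=\max(1,1/\gamma)$ if the hypothesis of (c) holds, and $a=1$ otherwise. Let $N$ be the least power of two at least $n^a$, and $M$ the least power of two at least $Nn^2$. Let $G$ be the grid of multiples of $1/M$.

With independent $J_i$ uniform on $\{1,\dots,M/N\}$, put $Y_i=(\lfloor MX_i\rfloor+J_i)/M$ modulo $1$. Then
$$P_\mu(Y_i=y)=f_N(y-\mu)/M,\qquad y\in G .$$
Tabulate a probability vector $w$ on $G$, with entries of $O(\log n)$ binary digits, such that $\sum_y|w(y)-f_N(y)/M|\le n^{-2}$. Let $\hat\mu_n$ maximize $\prod_iw(Y_i-\theta)$ over $\theta\in G$. Given the table, this takes polynomial time and uses $\log_2M=O(\log n)$ digits of each observation.

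Let $\bar w$ be the pdf equal to $Mw(y)$ on $[y,y+1/M)$, and let $\theta_0\in G$ be nearest $\mu$. The variation bound for $f_N$ gives
$$\|\bar w-f_N\|_1\le3n^{-2},\qquad \|T_\mu f_N-T_{\theta_0}f_N\|_1\le2n^{-2}.$$
It also shows that the law of $Y_i$ is within $3n^{-2}$ of $w(\cdot-\theta_0)$ in $\ell^1$.

For samples from $w(\cdot-\theta_0)$, apply Markov's inequality to the square root of the likelihood ratio. The probability that a given $\theta\in G$ has likelihood at least that of $\theta_0$ is at most
$$\exp\{-nH^2(T_\theta\bar w,T_{\theta_0}\bar w)/2\}.$$
A union bound now shows that, with $P_\mu$-probability at least $1-3/n$,
$$H^2(T_{\hat\mu_n}\bar w,T_{\theta_0}\bar w)\le2\log(Mn)/n .$$
Put $\hat t=\hat\mu_n-\mu$. On this event, the triangle inequality gives, with $\eta_n=C(\log n/n)^{1/2}$,
$$H(f_N,T_{\hat t}f_N)\le\eta_n,\qquad \Delta_K(\hat t)\le2\eta_n\quad\text{for all }K\le N. \tag{16}$$
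We deduce all three bounds from (16).

For (a), (14) and the convergence $f_K\to f$ give a fixed $K_0$ and $c_0>0$ such that $\Delta_{K_0}(t)\ge c_0$ whenever $|t|\ge1/4$. For any $t\ne0$, the integer $j=\lfloor1/(2|t|)\rfloor$ has $j|t|\in[1/4,1/2]$. Subadditivity then gives $\Delta_{K_0}(t)\ge2c_0|t|$. So $|\hat t|\le\eta_n/c_0$.

For (c), we have $\|f-f_N\|_1=O(N^{-\gamma})=O(1/n)$. Hence $H(f,T_{\hat t}f)=O(\eta_n)$, and (14) gives the bound. This also proves (b) whenever the hypothesis of (c) holds.

Suppose that it fails for every $\gamma>0$, and put $\rho_K=\Delta_K(1/K)\le2$. If $\rho_K=O(K^{-\gamma})$ for some $\gamma>0$, summing (15) would give $\|f-f_K\|_1=O(K^{-\gamma})$. Then $\|f-T_tf\|_1=O(K^{-\gamma}+K|t|)$, and taking $K$ of order $|t|^{-1/2}$ gives a contradiction. Thus $\rho_K=K^{-o(1)}$ along some sequence $K\to\infty$.

For $t\ne0$, write $1/K$ as an integer multiple of $|t|$ plus a remainder smaller than $|t|$. Subadditivity gives
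$$\rho_K\le\frac{\Delta_K(t)}{K|t|}+2K|t|. \tag{17}$$
Along the sequence just found, take
$$n=\lceil(K\log K/\rho_K)^2\rceil=K^{2+o(1)}.$$
Then $K\le N$ and $\eta_n=o(\rho_K/K)$. By (a), eventually $2K|\hat t|\le\rho_K/2$. So (16) and (17) yield
$$|\hat t|\le\frac{4\eta_n}{K\rho_K}\le K^{-2}=n^{-1+o(1)},$$
proving (b). ■

## 5 Conclusion

Several ingredients above are borrowed. That a shift multiplies the inner-product sign function by a parity is familiar from hidden shift problems (Rötteler 2010). That parities cannot be learned from few bits per observation is shown by Steinhardt, Valiant, and Wager (2016), and the frugal half of Step 3 is a version of that fact. The estimator in Section 4 combines testing over a finite net, as in Le Cam (1973), with smoothing before maximizing the likelihood, as in Gupta et al. (2022). What is added here is the embedding in one fixed location family and the two matching exponents.

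The polynomial-time lower bound is conditional, and removing its hypothesis would prove $\mathrm P\ne\mathrm{NP}$. Indeed, the estimator of Step 1 maximizes an easily approximated criterion over strings of polynomial length, which could be done in polynomial time if $\mathrm P=\mathrm{NP}$. The bound for frugal estimators needs no hypothesis. Both bounds are asymptotic, and the sample sizes in $\mathcal N$ are enormous.

The singular densities of Nordman et al. (2009) satisfy the condition in Proposition 2(c) with $\gamma=1-\alpha$, so their gains can be collected cheaply, up to logarithms. The density (1), by contrast, has no singularities and can be made uniformly as close as desired to a von Mises density. Its posterior is at least as fast as $n^{-p}$. Yet under the LPN hypothesis, with $\mu$ drawn from the prior, every polynomial-time sampler lands with probability tending to one outside the arc that carries almost all the posterior mass. This includes any Metropolis–Hastings algorithm run for polynomial time. Under that hypothesis, a hyper-efficient posterior and an easily evaluated likelihood do not ensure any polynomial-time improvement on the exponent $1/2$ that holds for all large $n$.
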